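\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\title{\LARGE\bf Distributed GTD over Gaussian Links: The Exact Asymptotic Limit of Linear Protocols, and Primal-Dual versus Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-agent policy evaluation with linear features. The agents observe common i.i.d.\ transitions, each sees only its own reward, and they communicate over a fixed strongly connected network whose links add Gaussian noise. We consider all linear protocols under a power constraint and, more generally, all smooth protocols whose signals have bounded sensitivity to the rewards. For both classes we determine exactly how much error the links must add at each agent, to first order in the inverse number of rounds. The answer is an effective resistance with matrix conductances, and it is attained by a linear algorithm built on local gradient temporal-difference (GTD) iterates. When the local solutions lie in the unit ball, the optimum for one agent is given by a diagonal entry of the Laplacian pseudoinverse. We also answer, for noisy links on undirected graphs, a question of Lee, Yoon and Hovakimyan. Their primal-dual algorithm, suitably tuned and without projections, has cumulative squared error $O(\log k)$ in $k$ rounds. Every linear consensus algorithm that exchanges only its estimate, with symmetric weights and common step sizes, has $\Omega(\sqrt k)$. Digitally coded protocols are outside the scope of these bounds.
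\end{abstract}

\section{Introduction}

We ask how accurately $N$ networked agents can learn the value function of their average reward when messages are corrupted by noise. Lee, Yoon and Hovakimyan~\cite{lee} imposed agreement between the agents as an equality constraint and obtained a primal-dual version of GTD learning~\cite{sutton}, called DGTD. They proved a convergence result for exact links and asked whether DGTD provably improves on consensus algorithms. Behind this lies a larger question: what is the best that any algorithm of this kind can do on a given network?

Consensus-based policy evaluation with exact links was studied in~\cite{macua,zhang,doan}. Link noise was treated for averaging in~\cite{kar,noorshams} and for optimization in~\cite{srivastava}. For strongly convex costs and imperfect messages, the consensus method of~\cite{reisizadeh} has mean square error $O(k^{-1/2})$, and~\cite{wang26} obtains nearly $O(k^{-1/3})$ with row-stochastic weights on directed graphs. Lei, Chen and Fang~\cite{lei} proved asymptotic normality, at the parametric rate, for a primal-dual method with noisy links. Each of these works analyzes a particular algorithm. None shows that consensus must be slower or identifies the best constant over a class of protocols.

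The closest work on such limits is that of Elias~\cite{elias}. He considered one source and one sink joined by linear relays over Gaussian branches, solved series-parallel networks among others, and gave bounds for noisy feedback. The limits of linear coding for one channel with noisy feedback were studied further in~\cite{kim,chance}. Effective resistances, including matrix-valued ones, describe the best estimate from \emph{prescribed} relative measurements~\cite{barooah}. They also describe the coherence of networks with local relative feedback~\cite{bamieh}. In our problem every agent is both a source and a sink, and the protocol chooses what to transmit.

The main contribution is the exact asymptotic limit for this problem on any fixed strongly connected network with Gaussian links. The mean square error of an agent splits into the error of a centralized estimator and a link error. Theorem~\ref{thm:main} finds all limits of $k$ times the link errors that the agents can achieve together. Its converse allows unlimited memory, bandwidth and interaction. It covers linear protocols under a power constraint and smooth nonlinear ones under a sensitivity constraint. Theorem~\ref{thm:closed} evaluates the limit when the local solutions lie in the unit ball of $\R^q$. With noise variance $\sigma^2$, the least link error at agent $u$ is then
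\[
(1+o(1))\,\sigma^2q\,[L_c^+]_{uu}/k ,
\]
where $L_c$ is the Laplacian whose edge weights are the sums of the power budgets in the two directions. All agents can come within a factor $9$ of their own optimum at once.

We then turn to the question of~\cite{lee}, on undirected graphs. Theorem~\ref{thm:consensus} shows that exchanging only estimates, with symmetric weights and any common step sizes, costs $\Omega(\sqrt k)$ in cumulative squared error. Proposition~\ref{prop:dgtd} shows that tuned DGTD without projections costs $O(\log k)$. Its constant, however, can exceed the optimum by a factor of order $N^2$.

Several ideas are borrowed. The converse combines a slowly varying deformation, in the spirit of the Mermin--Wagner theorem~\cite{mermin}, with integration by parts against a prior, as in the van Trees inequality~\cite{gill}. Amplifying small errors before transmitting them goes back to~\cite{schalkwijk,elias}. The upper bound for DGTD is a standard argument, close to~\cite{lei}. Finally, our limits concern analog protocols only. Quantization can preserve centralized rates~\cite{maity}, and coded protocols need not satisfy the sensitivity constraint.

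\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $A^+$ for the pseudoinverse, $e_i$ for a unit coordinate vector and ${\bf 1}$ for the all-ones vector. For $x\in\R^{Nq}$, $[x]_m\in\R^q$ is the $m$-th block. For $w\in\R^q$, $[w]_a$ is the $a$-th entry. The matrix $M:=N^{-1}{\bf 1}^T\otimes I_q$ averages blocks. Constants in $O(\cdot)$ may depend on the network and the decision process, but not on time.

\subsection{Graph theory}
The network is a directed graph ${\cal G}=({\cal V},{\cal E})$ with ${\cal V}=\{1,\ldots,N\}$ and $N\ge2$. Link $(i,j)$ goes from $i$ to $j$ and has a power budget $p_{ij}>0$. Put $p_{ij}=0$ for absent links.
\begin{assumption}\label{as:graph}
${\cal G}$ is strongly connected.
\end{assumption}
Give the pair $\{i,j\}$ the conductance $c_{ij}:=p_{ij}+p_{ji}$, and let $L_c$ be the corresponding Laplacian. Then $f^TL_cf=\sum_{(i,j)\in{\cal E}}p_{ij}(f_i-f_j)^2$, and
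\begin{equation}\label{eq:var}
\max_f\,\{2b^Tf-f^TL_cf\}=b^TL_c^+b\quad\text{if }{\bf 1}^Tb=0.
\end{equation}
Define the effective resistances $R_{ij}:=(e_i-e_j)^TL_c^+(e_i-e_j)$, and put
\[
\rho_u:=[L_c^+]_{uu},\qquad\bar\rho:=\frac1N\sum_u\rho_u .
\]
We call ${\cal G}$ undirected if ${\cal E}$ is symmetric. In that case $L$ is its unweighted Laplacian, ${\cal N}_i$ is the neighbor set of $i$, and $d_{\max}:=\max_i|{\cal N}_i|$.

\section{Reinforcement learning overview}
A fixed joint policy induces an ergodic transition matrix $P$ on a finite state space, with stationary distribution $d>0$. Let $D:={\rm diag}(d)$ and let $\gamma\in(0,1)$ be the discount factor. The feature matrix $\Phi$ has rows $\phi(s)^T$ and full column rank $q$. The matrix $B:=\Phi^TD(I-\gamma P)\Phi$ is nonsingular~\cite{bertsekas}. For a reward vector $r$, the projected Bellman equation has the solution $B^{-1}\Phi^TDr$.

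The samples $\omega=(s_t,s_t')_{t\ge0}$ are i.i.d., with $s_t\sim d$ and $s_t'\sim P(s_t,\cdot)$. Write $\phi=\phi(s_t)$ and $\psi=\phi(s_t)-\gamma\phi(s_t')$. The GTD2 iteration~\cite{sutton} is
\begin{equation}\label{eq:gtd}
\begin{aligned}
\theta_{t+1}&=\theta_t-\alpha_t\phi\,(\phi^T\theta_t+\psi^Tw_t-r(s_t)),\\
w_{t+1}&=w_t+\alpha_t\psi\phi^T\theta_t .
\end{aligned}
\end{equation}
Started from zero, it gives $w_t=H_tr$, where the matrix $H_t$ depends only on the samples. We may use any single-agent estimator of this form that is accurate enough.
\begin{assumption}\label{as:base}
The estimator $H_tr$ is computed from the first $t$ samples and their rewards, and $\E\|H_t-B^{-1}\Phi^TD\|_F^2=O(1/t)$.
\end{assumption}
Appendix~E shows that \eqref{eq:gtd} qualifies when $\alpha_t=a/(t+t_0)$ with $a$ and $t_0$ large enough.

\section{Distributed reinforcement learning over noisy links}
As in~\cite{lee}, all agents see $\omega$, and agent $i$ also sees its own rewards $r_i(s_t)$. Its local solution is $x_i:=B^{-1}\Phi^TDr_i$. Let $x$ stack the $x_i$. The solution for the average reward $r_c:=N^{-1}\sum_ir_i$ is $w^*=Mx$. For $x\in\R^{Nq}$, let $r^x$ be the reward profile $r_i^x:=(I-\gamma P)\Phi[x]_i$. Its local solutions are the blocks of $x$.
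\begin{assumption}\label{as:class}
${\cal X}\subset\R^{Nq}$ is compact, convex and symmetric about $0$, with nonempty interior. The possible reward profiles form a bounded set ${\cal R}$. Their stacked local solutions lie in ${\cal X}$, and $r^x\in{\cal R}$ for all $x\in{\cal X}$.
\end{assumption}
The main example is ${\cal X}_0:=\{x:\|[x]_i\|\le1\text{ for all }i\}$.

In round $t=0,\ldots,k-1$, agent $i$ sends a vector $y_{ij,t}$ of any finite dimension on each link $(i,j)$. Agent $j$ receives $y_{ij,t}+n_{ij,t}$. The noises have law $N(0,\sigma^2I)$ with $\sigma>0$, and are independent of each other and of $\omega$. After $k$ rounds, agent $u$ outputs $\hat w_{u,k}$.

Each signal and output is a function of the samples so far, the agent's own observed rewards, and the signals it received in earlier rounds. A protocol is \emph{linear} if these functions are affine for each fixed $\omega$. It is \emph{smooth} if, for each fixed $\omega$, they are $C^1$ with bounded derivatives. The dependence on $\omega$ is arbitrary. The \emph{power constraint} is
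\begin{equation}\label{eq:power}
\frac1k\sum_{t<k}\E\|y_{ij,t}\|^2\le p_{ij}\quad\text{for all }r\in{\cal R}.
\end{equation}
For rewards $r^x$, let $J_{ij,t}$ be the Jacobian of $y_{ij,t}$ with respect to $x$, with the samples and noises held fixed. A smooth protocol is \emph{admissible} if it satisfies the \emph{sensitivity constraint}
\begin{equation}\label{eq:sens}
\frac1k\sum_{t<k}\E\|J_{ij,t}\,\xi\|^2\le p_{ij}\quad\text{for all }x,\xi\in{\cal X}.
\end{equation}
\begin{remark}
Every linear protocol that satisfies \eqref{eq:power} is admissible. Indeed, $2J_{ij,t}\xi$ is the difference between the signals sent under $r^\xi$ and $r^{-\xi}$. Hence $\|J_{ij,t}\xi\|^2$ is at most the mean of their squared norms.
\end{remark}

The mean square error splits as
\[
\E\|\hat w_{u,k}-w^*\|^2=\E\big\|\E[\hat w_{u,k}|\omega]-w^*\big\|^2+U_{u,k}(r),
\]
where $U_{u,k}(r):=\E\|\hat w_{u,k}-\E[\hat w_{u,k}|\omega]\|^2$. A central node that saw all observed rewards could compute $\E[\hat w_{u,k}|\omega]$. The first term is thus the error of a centralized estimator. We call $U_{u,k}$ the \emph{link error}.
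\begin{problem}\label{pb}
Find all limits of $(kU_{u,k})_{u\in{\cal V}}$ that consistent admissible protocols can achieve.
\end{problem}

\section{Optimal distributed GTD algorithm}
A \emph{design} is a family $Q=(Q_{ij})_{(i,j)\in{\cal E}}$ of positive semidefinite $Nq\times Nq$ matrices such that $\xi^TQ_{ij}\xi\le p_{ij}$ for all $\xi\in{\cal X}$. It specifies how each link divides its power among linear functions of $x$. The designs form a compact convex set.

Let $\boldsymbol\xi=(\xi^1,\ldots,\xi^N)$ with $\xi^i\in\R^{Nq}$. One may think of $\xi^i$ as agent $i$'s belief about the whole vector $x$. Define
\begin{align}
{\cal D}_Q(\boldsymbol\xi)&:=\sum_{(i,j)\in{\cal E}}(\xi^i-\xi^j)^TQ_{ij}(\xi^i-\xi^j),\nonumber\\
\ell_u(\boldsymbol\xi)&:=\frac1N\sum_m[\xi^m]_m-M\xi^u,\nonumber\\
\Gamma_u(Q)&:=\sum_{a=1}^q\sup_{\boldsymbol\xi}\big\{2[\ell_u(\boldsymbol\xi)]_a-{\cal D}_Q(\boldsymbol\xi)\big\}.\label{eq:Gamma}
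\end{align}
If each agent is right about its own block, then $\ell_u$ is the amount by which agent $u$ misjudges the average. Comparison with \eqref{eq:var} shows that $\Gamma_u(Q)\in[0,\infty]$ is an effective resistance with matrix conductances. It is convex in $Q$. The next theorem solves Problem~\ref{pb}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:graph}--\ref{as:class} hold.

(i) Let ${\cal U}\subseteq{\cal V}$. For each horizon $k$ let an admissible protocol be given, which may depend on $k$, ${\cal G}$ and $P$. Suppose that $\E\|\hat w_{u,k}-w^*\|\to0$ for $u\in{\cal U}$, uniformly over the rewards $r^x$ with $x\in{\cal X}$. Let $\nu$ be any $C^1$ probability density with compact support in the interior of ${\cal X}$. Then every sequence of horizons tending to infinity has a subsequence along which, for some design $Q$ and all $u\in{\cal U}$,
\[
\liminf\ k\int U_{u,k}(r^x)\,\nu(x)\,dx\ \ge\ \sigma^2\Gamma_u(Q).
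\]

(ii) For every design $Q$, Algorithm~\ref{alg} with $h_0$ large enough is a linear protocol with $\E\|y_{ij,t}\|^2\le p_{ij}$ in every round, for all $r\in{\cal R}$. For every $u$ with $\Gamma_u(Q)<\infty$ and all large $k$, its output is
\[
\hat w_{u,k}=H_{k'}r_c+Z_{u,k},\qquad k'=k-O(k^{3/4}).
\]
Here $Z_{u,k}$ is centered Gaussian, is independent of $\omega$, does not depend on $r$, and satisfies $k\,\E\|Z_{u,k}\|^2\to\sigma^2\Gamma_u(Q)$.
\end{theorem}
\begin{proof}
See Appendices~A and~B.
\end{proof}

Thus each agent can reproduce the chosen centralized estimator, with a delay of $o(k)$ rounds, up to an independent error. No admissible protocol improves on the resulting tradeoff between the agents.

Algorithm~\ref{alg} uses two ingredients. The first is the maximizers in \eqref{eq:Gamma}. If $\Gamma_u(Q)<\infty$, each supremum there is that of a concave quadratic bounded above, so it is attained at some $\boldsymbol\zeta_{u,a}=(\zeta^i_{u,a})_i$. Agents with $\Gamma_u(Q)=\infty$ skip the last two steps.

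The second is a relay. In an epoch of $n$ rounds, to \emph{relay a vector with gain $g$} means to pass it along a fixed directed path. At each hop, $g$ times the current copy is sent in $\lceil n^{3/4}\rceil$ consecutive rounds. The next agent averages what it receives and divides by $g$. Different relays are run one after another.

\begin{algorithm}[t]
\caption{Distributed GTD with design $Q$}\label{alg}
\begin{algorithmic}[1]
\State Epoch $h\ge1$ lasts $n_h=(h+h_0)^3$ rounds and ends at time $T_h$, with $T_0=0$. Throughout, agent $m$ updates $\hat x_m(t)=H_tr_m$. Nothing is sent in epoch 1.
\For{epoch $h+1=2,3,\ldots$, with $n=n_{h+1}$}
\State Each agent $m$ forms
\[X_m=\big(T_h\hat x_m(T_h)-T_{h-1}\hat x_m(T_{h-1})\big)/n_h.\]
\State Relay each $X_m$ to all agents with gain $n^{-1/8}$. Agent $i$ stacks its copies into $z^i$, with $[z^i]_i=X_i$.\label{st:coarse}
\State In every round not used by a relay, send $\kappa Q_{ij}^{1/2}z^i$ on each link $(i,j)$, where $\kappa=1-n^{-1/8}$. Agent $j$ averages what it receives, divides by $\kappa$ and subtracts $Q_{ij}^{1/2}z^j$. Call the result $\delta_{ij}$.\label{st:meas}
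\State Relay each $\delta_{ij}$ to all agents with gain $n^{3/16}$.\label{st:fine}
\State From its copies $\tilde\delta_{ij}$, agent $u$ computes
\[[Y_{u,h}]_a=[Mz^u]_a+\sum_{(i,j)\in{\cal E}}(\zeta^i_{u,a}-\zeta^j_{u,a})^TQ_{ij}^{1/2}\tilde\delta_{ij}.\]
\State Until the next epoch ends, agent $u$ outputs $\sum_{l\le h}n_lY_{u,l}/T_h$.
\EndFor
\end{algorithmic}
\end{algorithm}

Almost all the energy is spent in step~\ref{st:meas}, which measures the differences between neighbors' beliefs. These differences are small. They can therefore be amplified and shared at a negligible cost. This is why the direction of a link does not appear in \eqref{eq:Gamma}.

For the class ${\cal X}_0$, the limit reduces to ordinary electrical quantities.

\begin{theorem}\label{thm:closed}
Let ${\cal X}={\cal X}_0$ and let Assumption~\ref{as:graph} hold.

(a) For every agent $u$, $\min_Q\Gamma_u(Q)=q\rho_u$.

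(b) $q\bar\rho\le\min_QN^{-1}\sum_u\Gamma_u(Q)\le2q\bar\rho$.

(c) Some design whose matrices have rank at most $2q$ satisfies $\Gamma_u(Q)\le9q\rho_u$ for all $u$.

(d) Suppose that the pairs with $c_{ij}>0$ form a tree, and that its edge $e$ separates $N_e$ agents from $N_e':=N-N_e$ agents. Then
\[
\min_Q\frac1N\sum_u\Gamma_u(Q)=\frac q{N^3}\sum_e\frac{N_eN_e'}{c_e}\Big(\sqrt{N_e}+\sqrt{N_e'}\Big)^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

\section{Primal-dual versus consensus}
In this section ${\cal G}$ is undirected and connected, and ${\cal X}={\cal X}_0$. Variables are sent with a fixed gain $g>0$ and divided by $g$ on reception. The effective noise $\tilde n:=n/g$ has standard deviation $\tilde\sigma:=\sigma/g$. Consider algorithms of the form
\begin{multline}\label{eq:class}
z_{i,t+1}=F_tz_{i,t}+b_t\,r_i(s_t)\\
+\sum_{j\in{\cal N}_i}W_{ij,t}\big(Cz_{j,t}+\tilde n_{ji,t}-Cz_{i,t}\big),
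\end{multline}
with $z_{i,0}=0$ and estimate $w_{i,t}=C_0z_{i,t}$. The state $z_{i,t}$ may have any dimension, and the fixed matrix $C$ selects what is sent. The coefficients $F_t$, $b_t$ and $W_{ij,t}=W_{ji,t}$ are arbitrary functions of the samples so far. Step sizes may thus be negative, matrix-valued or adapted to the samples.

We say that the algorithm \emph{exchanges only its estimate} if $C=C_0$. This covers consensus TD~\cite{doan} without projections, and GTD2 with consensus on $w$.

Fix a unit vector $x_0\in\R^q$ and put $r^0:=(I-\gamma P)\Phi x_0$. In profile~I, every agent has the reward $r^0$. In profile~II, $r_i=\chi_ir^0$, where $\chi_i\in\{-1,0,1\}$, $\sum_i\chi_i=0$, and at most one $\chi_i$ is zero. Let $\varepsilon_t$ be the larger of the two values of $N^{-1}\sum_i\E\|w_{i,t}-w^*\|^2$. Under profile~II, define the cumulative disagreement of the transmitted variables,
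\[
\Delta_k:=\sum_{t<k}\sum_{(i,j)\in{\cal E}}\E\|Cz_{i,t}-Cz_{j,t}\|^2 .
\]

\begin{theorem}\label{thm:consensus}
For every algorithm \eqref{eq:class} and every $k$,
\begin{equation}\label{eq:product}
\varepsilon_k\le1/25\quad\Longrightarrow\quad\varepsilon_k\Delta_k\ge\tilde\sigma^2/9 .
\end{equation}
If the algorithm exchanges only its estimate, then
\[
\sum_{t<k}\varepsilon_t\ \ge\ \min\Big\{\frac k{50},\ \frac{\tilde\sigma}6\sqrt{\frac k{Nd_{\max}}}\Big\}.
\]
In particular, $\varepsilon_k$ is then not $o(k^{-1/2})$.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

By \eqref{eq:product}, the rate $1/k$ requires $\Delta_k=\Omega(k)$. Some transmitted variable must stay in disagreement, and a Lagrange multiplier can play this role. Schemes that also mix auxiliary variables are subject to \eqref{eq:product}, but we do not claim the $\sqrt k$ bound for them.

DGTD without projections is the following instance of \eqref{eq:class}. Agents send $(v,\mu,w)$, a tilde marks the noisy copy received by agent $i$, and sums run over $j\in{\cal N}_i$:
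\begin{equation}\label{eq:dgtd}
\begin{aligned}
\theta_i^+&=\theta_i-\alpha_t\phi\,(\phi^T\theta_i+\psi^Tw_i-r_i(s_t)),\\
v_i^+&=v_i-\alpha_tv_i+\alpha_t\textstyle\sum_j(w_i-\tilde w_j),\\
\mu_i^+&=\mu_i+\alpha_t\textstyle\sum_j(w_i-\tilde w_j),\\
w_i^+&=w_i+\alpha_t\psi\phi^T\theta_i-\alpha_t\textstyle\sum_j(v_i-\tilde v_j+\mu_i-\tilde\mu_j).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:dgtd}
Let $\alpha_t=a/(t+t_0)$, with $a$ and $t_0$ large enough depending on ${\cal G}$ and the decision process. Then \eqref{eq:dgtd} satisfies $\E\|w_{u,k}-w^*\|^2=O(1/k)$ uniformly over ${\cal R}$, and
\begin{equation}\label{eq:dgtdlow}
\liminf_k\,kU_{u,k}\ \ge\ q\tilde\sigma^2\sum_i|{\cal N}_i|\,[L^+]_{ui}^2 .
\end{equation}
Any positive power budgets are met in every round by taking $g$ small and then $t_0$ large.
\end{proposition}
\begin{proof}
See Appendix~E.
\end{proof}

Hence DGTD has cumulative squared error $O(\log k)$, against $\Omega(\sqrt k)$ for consensus on the estimate. This holds for every decision process and every connected undirected graph in our model.

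\section{Examples}
In all examples ${\cal X}={\cal X}_0$.

\begin{example}
For two agents, $\rho_2=1/(4c_{12})$. The least link error at agent 2 is asymptotic to $\sigma^2q/(4k(p_{12}+p_{21}))$. Power on the link leaving agent 2 is worth exactly as much to it as power on the link entering it. By Theorem~\ref{thm:closed}(d), the best average of $\Gamma_u$ over both agents is $2q\bar\rho$. On a star, the ratio of this optimum to $q\bar\rho$ is $(1+\sqrt{N-1})^2/N$, which tends to $1$. Both constants in Theorem~\ref{thm:closed}(b) are therefore sharp.
\end{example}

\begin{example}
On tori of dimension $1$, $2$ and at least $3$ with equal budgets, $\bar\rho$ has order $N$, $\log N$ and $1$, respectively~\cite{bamieh}. By Theorems~\ref{thm:main} and~\ref{thm:closed}, these are the orders of the best constant in the average link error. No amount of memory or interaction in an admissible protocol changes them.
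\end{example}

\begin{example}
Take an undirected path with all budgets equal to $p$. Then $\bar\rho=(N^2-1)/(12pN)$, so Algorithm~\ref{alg} achieves an average constant of at most $\sigma^2qN/(6p)$. For DGTD, the power constraint forces $g^2\le p$, since $\|w^*\|$ can equal $1$. The least positive eigenvalue of $L$ is at most $\pi^2/N^2$. Averaging \eqref{eq:dgtdlow} over $u$ gives a constant of at least $\sigma^2qN^3/(\pi^4p)$. DGTD thus has the optimal rate in $k$, but loses a factor of order at least $N^2$.
\end{example}

\section{Conclusion}
For distributed policy evaluation on a fixed network of Gaussian links, we found the exact first-order cost of link noise for admissible protocols, and a linear algorithm that attains it. On undirected graphs, we also showed that a dual variable gives a polynomial gain in time over symmetric consensus on the estimate. The optimal algorithm knows the graph and uses memory polynomial in $N$. It remains open whether a recursion as simple as DGTD can attain the optimal constant, and how the limit changes when $k$ and $N$ grow together.

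\appendix

\subsection{Proof of Theorem~\ref{thm:main}(i)}
For the protocol with horizon $k$, define
\[
Q^k_{ij}:=\frac1k\sum_{t<k}\int\E[J_{ij,t}^TJ_{ij,t}]\,\nu(x)\,dx .
\]
By \eqref{eq:sens}, $Q^k$ is a design. By compactness, we may pass to a subsequence with $Q^k\to Q$.

Fix $u\in{\cal U}$, a coordinate $a$ and a family $\boldsymbol\xi$. Subtracting $\xi^u$ from every $\xi^i$ changes neither $\ell_u$ nor ${\cal D}_Q$, so assume $\xi^u=0$. Define $\eta\in\R^{Nq}$ by $[\eta]_m:=[\xi^m]_m$. Then $M\eta=\ell_u(\boldsymbol\xi)$.

\emph{A perturbation that agent $u$ cannot see.} Fix $\omega$ and regard all signals as functions of $x$ and the noise array $n$. At a given point $(x,n)$, put
\[
\beta_{ij,t}:=J_{ij,t}(\xi^j-\xi^i).
\]
Let $\partial$ be the derivative at this point in the direction $(\eta,\beta)$. For $\xi\in\R^{Nq}$, let $\partial_\xi$ be the derivative in the direction $(\xi,0)$. We claim that
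\begin{equation}\label{eq:gauge}
\partial V=\partial_{\xi^i}V
\end{equation}
for every quantity $V$ that agent $i$ observes or computes.

The rewards of agent $i$ depend only on $[x]_i$, and $[\eta]_i=[\xi^i]_i$, so the claim holds for them. Suppose that it holds for all signals received before round $t$. The chain rule gives $\partial y_{ij,t}=J_{ij,t}\xi^i$. Therefore
\[
\partial(y_{ij,t}+n_{ij,t})=J_{ij,t}\xi^i+\beta_{ij,t}=J_{ij,t}\xi^j .
\]
This is \eqref{eq:gauge} for the signal received by $j$ in round $t$. Induction and the chain rule prove the claim.

Apply the claim to $V:=[\hat w_{u,k}]_a$. Since $\xi^u=0$,
\begin{equation}\label{eq:zero}
\partial_\eta V+\sum_{t<k}\sum_{(i,j)\in{\cal E}}\beta_{ij,t}^T\nabla_{n_{ij,t}}V=0 .
\end{equation}

\emph{Integration in the noise.} For fixed $k$, the samples take finitely many values, so all derivatives above are uniformly bounded. Moreover, $\beta_{ij,t}$ depends only on noises from rounds before $t$. Put $S:=\sum_{t,(i,j)}\beta_{ij,t}^Tn_{ij,t}$. Given $\omega$, its terms are centered and orthogonal, so
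\[
\E[S|\omega]=0,\qquad\int\E S^2\,\nu\,dx=\sigma^2k\,{\cal D}_{Q^k}(\boldsymbol\xi).
\]
Gaussian integration by parts in each $n_{ij,t}$ turns \eqref{eq:zero} into
\[
\partial_\eta\E V=-\sigma^{-2}\E[VS]=-\sigma^{-2}\E[(V-\E[V|\omega])S].
\]
Let $\bar U_a:=\int\E(V-\E[V|\omega])^2\,\nu\,dx$. The Cauchy--Schwarz inequality gives
\begin{align}
2\int(\partial_\eta\E V)\,\nu\,dx&\le2\sqrt{k\sigma^{-2}\bar U_a\,{\cal D}_{Q^k}(\boldsymbol\xi)}\nonumber\\
&\le k\sigma^{-2}\bar U_a+{\cal D}_{Q^k}(\boldsymbol\xi).\label{eq:cs}
\end{align}

\emph{Integration in $x$.} Since $w^*=Mx$ and $\nu$ has compact support,
\[
\int(\partial_\eta\E V)\,\nu\,dx=[M\eta]_a-\int(\E V-[w^*]_a)\,\partial_\eta\nu\,dx .
\]
The last integral tends to zero by uniform consistency. Hence \eqref{eq:cs} yields
\[
\liminf k\sigma^{-2}\bar U_a\ge2[\ell_u(\boldsymbol\xi)]_a-{\cal D}_Q(\boldsymbol\xi).
\]
Take the supremum over $\boldsymbol\xi$ and sum over $a$. \hfill$\blacksquare$

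\subsection{Proof of Theorem~\ref{thm:main}(ii)}
All operations are linear for fixed $\omega$. Consider epoch $h+1$, of length $n$, and let $X$ stack the $X_m$. Until the last step of the proof, the estimates are uniform in $h$, $h_0$ and $r\in{\cal R}$.

We have
\[
n_h(X-x)=T_h(\hat x(T_h)-x)-T_{h-1}(\hat x(T_{h-1})-x).
\]
Also $T_h\le n_h^{4/3}$ and $n\le8n_h$. Assumption~\ref{as:base} therefore gives $\E\|X-x\|^2=O(T_h/n_h^2)=O(n^{-2/3})$.

\emph{Time and power.} The relays exist by Assumption~\ref{as:graph} and take $O(n^{3/4})$ rounds in total. Step~\ref{st:meas} thus has $n'=n-O(n^{3/4})$ rounds. A relay with gain $g$ adds to its input an independent centered Gaussian vector with second moment $O(g^{-2}n^{-3/4})$.

In step~\ref{st:coarse}, this added moment is $O(n^{-1/2})$. The power used is $O(n^{-1/4})$, and $\E\|z^i-x\|^2=O(n^{-1/2})$.

In step~\ref{st:meas}, since $x\in{\cal X}$,
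\[
\big(\E\|\kappa Q_{ij}^{1/2}z^i\|^2\big)^{1/2}\le(1-n^{-1/8})\big(\sqrt{p_{ij}}+O(n^{-1/4})\big),
\]
which is at most $\sqrt{p_{ij}}$ for large $n$. The result of this step is
\begin{equation}\label{eq:delta}
\delta_{ij}=Q_{ij}^{1/2}(z^i-z^j)+\bar n_{ij},
\end{equation}
where the $\bar n_{ij}$ are independent with law $N(0,\sigma^2I/(\kappa^2n'))$. In particular, $\E\|\delta_{ij}\|^2=O(n^{-1/2})$.

Step~\ref{st:fine} therefore uses power $O(n^{3/8}n^{-1/2})=O(n^{-1/8})$. It adds noise with second moment $O(n^{-9/8})$. For large $h_0$, all budgets hold in every round.

\emph{Error in one epoch.} Write $\boldsymbol\zeta=\boldsymbol\zeta_{u,a}$. The first-order condition in \eqref{eq:Gamma} states that, for every family $\mathbf z=(z^i)_i$,
\begin{equation}\label{eq:foc}
[\ell_u(\mathbf z)]_a=\sum_{(i,j)\in{\cal E}}(\zeta^i-\zeta^j)^TQ_{ij}(z^i-z^j).
\end{equation}
Taking $\mathbf z=\boldsymbol\zeta$ shows that the $a$-th supremum equals ${\cal D}_Q(\boldsymbol\zeta)$. Since $[z^m]_m=X_m$, we have $MX=Mz^u+\ell_u(\mathbf z)$. Combining this with \eqref{eq:delta} and \eqref{eq:foc},
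\[
[Y_{u,h}-MX]_a=\sum_{(i,j)}(\zeta^i-\zeta^j)^TQ_{ij}^{1/2}\big(\bar n_{ij}+\tilde\delta_{ij}-\delta_{ij}\big).
\]
The right side is a deterministic linear function of this epoch's link noises. Its variance is $\sigma^2{\cal D}_Q(\boldsymbol\zeta)/(\kappa^2n')+O(n^{-9/8})$. Thus $Y_{u,h}=MX+Z_h$, where the $Z_h$ are independent centered Gaussians and $n_{h+1}\E\|Z_h\|^2\to\sigma^2\Gamma_u(Q)$.

\emph{Combining epochs.} The inputs telescope, and $M\hat x(t)=H_tr_c$. For $T_{h+1}\le k<T_{h+2}$, the output is
\[
H_{T_h}r_c+\frac1{T_h}\sum_{l\le h}n_lZ_l .
\]
Since $n_{l+1}/n_l\to1$, the second term has second moment $(\sigma^2\Gamma_u(Q)+o(1))/T_h$. Finally, $T_h=k-O(k^{3/4})$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:closed}}
(a) Let $Q$ be any design, and take $\xi^i=f_i({\bf 1}\otimes e_a)$ with $f\in\R^N$. Since ${\bf 1}\otimes e_a\in{\cal X}_0$, we have ${\cal D}_Q(\boldsymbol\xi)\le f^TL_cf$. Also $[\ell_u(\boldsymbol\xi)]_a=b^Tf$ with $b:=N^{-1}{\bf 1}-e_u$. By \eqref{eq:var}, each supremum in \eqref{eq:Gamma} is at least $b^TL_c^+b=\rho_u$.

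For the reverse inequality, let $f=L_c^+b$. Orient each pair $e=\{i,j\}$ with $c_e>0$ from higher to lower potential $f$, say from $i$ to $j$, and put $I_e:=c_e(f_i-f_j)\ge0$. This flow is acyclic, has a source of strength $1/N$ at each $m\ne u$, and has its sink at $u$. Its energy is $\sum_eI_e^2/c_e=\rho_u$. A path decomposition gives $I=\sum_{m\ne u}I^m$, where $I^m\ge0$ is a flow of value $1/N$ from $m$ to $u$.

For $I_e>0$, let $\Lambda_e\xi:=\sum_{m\ne u}(I_e^m/I_e)[\xi]_m$, which is a convex combination of blocks. Otherwise let $\Lambda_e:=0$. Put $Q^{(u)}_{ij}:=p_{ij}\Lambda_e^T\Lambda_e$ on the links of $e$, in either direction. This is a design of rank at most $q$. Summation by parts along each $I^m$ gives
\[
\ell_u(\boldsymbol\xi)=\sum_eI_e\Lambda_e(\xi^i-\xi^j).
\]
With $\tau_e:=[\Lambda_e(\xi^i-\xi^j)]_a$, it follows that
\[
2[\ell_u]_a-{\cal D}_{Q^{(u)}}\le\sum_e(2I_e\tau_e-c_e\tau_e^2)\le\sum_e\frac{I_e^2}{c_e}=\rho_u .
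\]

(b) The lower bound follows from (a). For the upper bound, take the design $Q_{ij}=(p_{ij}/N)I$. The supremum in \eqref{eq:Gamma} separates over blocks, and by \eqref{eq:var} block $m$ contributes $R_{mu}/N$. Hence $\Gamma_u(Q)=qN^{-1}\sum_mR_{mu}=q(\rho_u+\bar\rho)$.

(c) Let $o$ minimize $\rho_o$, and take the design
\[
Q_{ij}:=\tfrac13Q^{(o)}_{ij}+\tfrac23p_{ij}M^TM .
\]
We have $\ell_u(\boldsymbol\xi)=\ell_o(\boldsymbol\xi)+M(\xi^o-\xi^u)$. With $f_i:=[M\xi^i]_a$,
\begin{align*}
2[\ell_u]_a-{\cal D}_Q&\le\big(2[\ell_o]_a-\tfrac13{\cal D}_{Q^{(o)}}\big)\\
&\quad+\big(2(f_o-f_u)-\tfrac23f^TL_cf\big)\\
&\le3\rho_o+\tfrac32R_{ou}.
\end{align*}
Since $R_{ou}\le(\sqrt{\rho_o}+\sqrt{\rho_u})^2\le4\rho_u$, this is at most $9\rho_u$.

(d) Let $A_e$ and $A_e'$ be the two sides of the edge $e=\{i,j\}$, of sizes $N_e$ and $N_e'$. For a fixed agent $u$, let $F_e$ be the side that does not contain $u$. For a set $F$ with indicator vector ${\bf 1}_F$, put
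\[
\beta_{e,a}(F):=({\bf 1}_F\otimes e_a)^T(Q_{ij}+Q_{ji})({\bf 1}_F\otimes e_a).
\]
The vectors $({\bf 1}_{A_e}\pm{\bf 1}_{A_e'})\otimes e_a$ lie in ${\cal X}_0$. The parallelogram law therefore gives $\beta_{e,a}(A_e)+\beta_{e,a}(A'_e)\le c_e$.

Let $\xi^m$ be the sum of $\tau_e({\bf 1}_{F_e}\otimes e_a)$ over the edges $e$ on the path from $u$ to $m$. Then $[\ell_u]_a=\sum_e\tau_e|F_e|/N$ and ${\cal D}_Q=\sum_e\tau_e^2\beta_{e,a}(F_e)$. Optimizing the $\tau_e$ and averaging over $u$ gives
\[
\frac1N\sum_u\Gamma_u(Q)\ge\sum_{a,e}\frac{N_eN_e'}{N^3}\Big(\frac{N_e}{\beta_{e,a}(A_e)}+\frac{N_e'}{\beta_{e,a}(A_e')}\Big).
\]
By Cauchy--Schwarz, the bracket is at least $(\sqrt{N_e}+\sqrt{N_e'})^2/c_e$.

For equality, let $M_F$ average the blocks in $F$. Put $\lambda_e:=\sqrt{N_e}/(\sqrt{N_e}+\sqrt{N_e'})$, and take
\[
Q_{ij}=p_{ij}\big(\lambda_eM_{A_e}^TM_{A_e}+(1-\lambda_e)M_{A_e'}^TM_{A_e'}\big).
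\]
If $i$ denotes the endpoint of $e$ in $F_e$, then $\ell_u(\boldsymbol\xi)=\sum_e(|F_e|/N)M_{F_e}(\xi^i-\xi^j)$. Completing squares as in (a) gives the matching upper bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:consensus}}
Fix $k$. Define
\begin{gather*}
\Psi_t:=C_0F_{k-1}\cdots F_{t+1},\qquad K_{ij,t}:=\Psi_tW_{ij,t},\\
w^0:=\sum_{t<k}\Psi_tb_t\,r^0(s_t),\qquad S:=\sum_{t<k}\sum_{(i,j)\in{\cal E}}\|K_{ij,t}\|_F^2 .
\end{gather*}
These quantities depend only on $\omega$. Unrolling \eqref{eq:class} gives
\begin{equation}\label{eq:unroll}
w_{i,k}=\chi_iw^0+\sum_{t<k}\sum_{j\in{\cal N}_i}K_{ij,t}\big(Cz_{j,t}-Cz_{i,t}+\tilde n_{ji,t}\big),
\end{equation}
where every $\chi_i$ is replaced by $1$ under profile~I.

Under profile~I, $w^*=x_0$. Average \eqref{eq:unroll} over $i$. The differences cancel because $K_{ij,t}=K_{ji,t}$, and the noises are independent of $\omega$. By Jensen's inequality,
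\begin{equation}\label{eq:I}
\E\|w^0-x_0\|^2+\tilde\sigma^2\,\E S/N^2\le\varepsilon_k .
\end{equation}
In particular, $\E\|w^0\|\ge1-\sqrt{\varepsilon_k}$.

Under profile~II, $w^*=0$ and $N^{-1}\sum_i|\chi_i|\ge2/3$. Condition \eqref{eq:unroll} on $\omega$, which removes the $\tilde n_{ji,t}$. Then take norms, average over $i$ and take expectations. The inequalities of Jensen and Cauchy--Schwarz, followed by \eqref{eq:I}, give
\[
\tfrac23\,\E\|w^0\|\le\sqrt{\varepsilon_k}+\frac{\sqrt{\Delta_k\,\E S}}N\le\sqrt{\varepsilon_k}+\frac{\sqrt{\varepsilon_k\Delta_k}}{\tilde\sigma}.
\]
Thus $\sqrt{\varepsilon_k\Delta_k}\ge\tilde\sigma(2-5\sqrt{\varepsilon_k})/3$, which proves \eqref{eq:product}.

Now let $C=C_0$ and $\Sigma_k:=\sum_{t<k}\varepsilon_t$. Since
\[
\sum_{(i,j)\in{\cal E}}\|w_i-w_j\|^2\le4d_{\max}\sum_i\|w_i-w^*\|^2,
\]
we have $\Delta_t\le4Nd_{\max}\Sigma_t$. Put $c:=\tilde\sigma^2/(36Nd_{\max})$. For each $t$, either $\varepsilon_t>1/25$ or $\varepsilon_t\Sigma_t\ge c$. In the second case, $\Sigma_{t+1}^2\ge\Sigma_t^2+2c$. One of the two cases occurs for at least $k/2$ indices $t<k$. Hence $\Sigma_k\ge k/50$ or $\Sigma_k^2\ge ck$. \hfill$\blacksquare$

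\subsection{Proof of Proposition~\ref{prop:dgtd}}
The other updates do not depend on the network average of $\mu$. Subtract this average from every $\mu_i$, and let $\Theta=(\theta,v,\mu,w)$ be the stacked state in the subspace ${\cal H}:=\{\sum_i\mu_i=0\}$. Write $\bar L:=L\otimes I_q$, $\bar B:=I_N\otimes B$ and $\bar G:=I_N\otimes\Phi^TD\Phi$. The mean drift is $-A\Theta+b$, where
\[
A=\begin{bmatrix}\bar G&0&0&\bar B\\0&I&0&-\bar L\\0&0&0&-\bar L\\-\bar B^T&\bar L&\bar L&0\end{bmatrix}.
\]
The $\theta$-part of $b$ stacks the vectors $\Phi^TDr_i$, and its other parts are zero.

\emph{Stability.} The matrix $A$ preserves ${\cal H}$, and its symmetric part is ${\rm diag}(\bar G,I,0,0)$. Suppose that $A\Theta=\lambda\Theta$ in the complexification of ${\cal H}$, with ${\rm Re}\,\lambda\le0$. The symmetric part forces $\theta=v=0$. The first row then gives $w=0$. The last row gives $\bar L\mu=0$, so $\mu=0$. Hence all eigenvalues of $A$ on ${\cal H}$ have positive real part.

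There is thus a unique equilibrium $\Theta^*\in{\cal H}$, and it is bounded over ${\cal R}$. The third row shows that its $w_i$ agree. Summing the last row over the agents gives $\sum_i\theta_i=0$. Summing the first row then gives $w_i=w^*$.

\emph{Upper bound.} Lyapunov's equation provides an inner product on ${\cal H}$ and a number $\lambda_0>0$ such that $\langle\Theta,A\Theta\rangle\ge\lambda_0\langle\Theta,\Theta\rangle$. Let $V_t:=\E\langle\Theta_t-\Theta^*,\Theta_t-\Theta^*\rangle$. The deviation of the update from its mean drift is a martingale difference, with second moment $O(1+\tilde\sigma^2+V_t)$. For $t_0$ large enough,
\[
V_{t+1}\le(1-\tfrac32\lambda_0\alpha_t)V_t+C_1(1+\tilde\sigma^2)\alpha_t^2 ,
\]
where $C_1$ does not depend on $g$ or $t_0$. If $a\ge1/\lambda_0$, induction gives $V_t=O(1/t)$. With $N=1$ and $L=0$, the same argument verifies Assumption~\ref{as:base} for \eqref{eq:gtd}.

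The network average of $\mu$ is a martingale with second moment $O(\tilde\sigma^2\sum_t\alpha_t^2)$. Together with the recursion for $V_t$, this bounds the power on each link by
\[
C_2g^2+C_2(g^2+\sigma^2)\sum_t\alpha_t^2,
\]
with $C_2$ independent of $g$ and $t_0$. This is below any given budget when $g$ is small and $t_0$ is large.

\emph{Lower bound.} Add a constant bias $\beta_{ji}\in\R^q$ to the copy $\tilde w_j$ received by agent $i$, and let $\hat\beta_i:=\sum_{j\in{\cal N}_i}\beta_{ji}$. Only $b$ changes, so $\E\Theta_t$ converges to the new equilibrium. There, the $\mu$-row says that $\bar Lw$ equals $\hat\beta$ minus its network average. Summing rows as before gives $Mw=w^*$. Hence the new equilibrium has
\[
w_u=w^*+\sum_i[L^+]_{ui}\hat\beta_i .
\]
The vector $\E w_{u,k}$ is affine in the biases. Its Jacobian $J_k$ therefore converges, and $\|J_k\|_F^2\to q\sum_i|{\cal N}_i|[L^+]_{ui}^2$.

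Given $\omega$, the estimate $w_{u,k}$ is affine in the noises. Let $K_t$ be the coefficient matrix of the round-$t$ noises in the copies $\tilde w_j$. Then $J_k=\sum_{t<k}\E K_t$, and
\[
\|J_k\|_F^2\le k\sum_{t<k}\E\|K_t\|_F^2\le k\,U_{u,k}/\tilde\sigma^2 .
\]
This proves \eqref{eq:dgtdlow}. \hfill$\blacksquare$

\end{document}
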